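# Condition number thresholds for the split self-adaptive step size on inconsistent split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm with split self-adaptive step size of Tian, Shi and Chen converges weakly when the split equality problem has a solution. We study how far this hypothesis can be removed. Let $\rho_1,\rho_2\in(0,1)$ be constant parameters, and let the coupling operator have condition number at most $\kappa$. For $\rho_1+\rho_2\ge 2/3$, we prove that the algorithm converges weakly on all such problems with bounded closed convex sets, consistent or not, if and only if $\rho_1+\rho_2\kappa^2\le 2$. Smaller steps do not remove the obstruction. If $(\kappa+1/\kappa)^2>8(2+\rho_1/\rho_2)$, there is one problem with two scalar unknowns on which the iterates fail to converge from almost every initial point, however small the steps are. The constant $8$ is sharp for local convergence. For $\rho_1+\rho_2<2/3$, we determine the local threshold exactly for finite-dimensional affine problems, and we locate the global threshold for $\kappa+1/\kappa$ within a factor $\sqrt{8/3}$.

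**Keywords:** split self-adaptive step size; split equality problem; inconsistent problem; condition number

## 1 Introduction

Many inverse problems in imaging and treatment planning can be written as the *split feasibility problem* of Censor and Elfving [1], which asks for $x\in C$ with $Ax\in Q$. Byrne [2] solved it by the CQ-algorithm, whose step size depends on $\|A\|$. López *et al.* [3] removed this dependence by a self-adaptive step size. Moudafi [4] introduced the *split equality problem* (SEP) of

$$\text{finding } x\in C,\ y\in Q \text{ with } Ax=By. \tag{1.1}$$

Here $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex subsets of real Hilbert spaces, and $A,B$ are bounded linear operators into a Hilbert space $H_3$. Put $H=H_1\times H_2$, $S=C\times Q$ and $G=[A,-B]$. The solution set is $\Omega=S\cap\ker G$.

Tang, Zhu and Yu [5] proposed to give the two parts of a split problem separate step sizes. Tian, Shi and Chen [6] developed this idea for the SEP and its multiple-sets form. For the SEP with constant parameters $\rho_1,\rho_2\in(0,1)$, their algorithm is

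$$w^{k+1}=Tw^k:=w^k-\rho_1(w^k-P_Sw^k)-\rho_2F(w^k),\qquad F(w)=\frac{\|Gw\|^2}{\|G^*Gw\|^2}\,G^*Gw, \tag{1.2}$$

where $F=0$ on $\ker G$. They proved that $\{w^k\}$ converges weakly to a point of $\Omega$ if $\Omega\neq\emptyset$ [6, Corollary 3.2]. The component-wise formulas in [6] normalize the two blocks separately and define a different iteration. We consider only the product form, for which the proof in [6] is written.

Noisy data often make $\Omega$ empty. Projection methods with fixed step sizes then still converge to least-squares solutions under mild conditions [2, 7, 8]. Much less is known for step sizes of Polyak type. Butnariu *et al.* [9] treated inconsistent problems by controlling the relaxation parameters. Orvieto *et al.* [10] showed that stochastic Polyak steps are biased when the summands have no common minimizer. The operator $I-F$ is the subgradient projector of $\|G\cdot\|$, and Bauschke *et al.* [11] studied the continuity and nonexpansiveness of such projectors. These works do not decide whether (1.2) converges when $\Omega=\emptyset$.

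The splitting makes this question natural. Each of the conditions $w\in S$ and $Gw=0$ is solvable on its own, so neither denominator becomes singular at a least-squares solution. Moreover, the fixed points of $T$ are weighted least-squares solutions. We show that the answer depends on the condition number of $G$, although the algorithm needs no norm of $G$.

We give two explicit numbers $\kappa_-\le\kappa_+$, which coincide when $\rho_1+\rho_2\ge2/3$.

- Up to $\kappa_-$, the algorithm converges weakly from every initial point whenever $T$ has a fixed point.
- Above $\kappa_+$, it can fail from almost every initial point.
- Below $\kappa_+$, it converges locally for finite-dimensional affine problems. The corresponding statement for arbitrary closed convex sets holds in the limit of small steps.

Section 2 contains the notation and the lemmas. Section 3 proves the convergence theorems and constructs the counterexamples. Section 4 gives numerical values and two explicit instances, and Section 5 concludes.

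## 2 Preliminaries

Throughout, $G\neq0$ has closed range. We write $L=G^*G$, $H_0=(\ker G)^\perp$ and $\kappa(G)=\|G\|\,\|G^\dagger\|$, where $G^\dagger$ is the Moore–Penrose inverse. For $Gw\ne0$ let $\tau(w)=\|Gw\|^2/\|Lw\|^2$. Then $F(w)=\tau(w)Lw$ and $\langle F(w),w\rangle=\|F(w)\|^2$, and $F$ is continuous on $H$. Put

$$s=\rho_1+\rho_2,\quad \beta=\frac{\rho_1}{\rho_2},\quad \alpha=\frac{\rho_2}{s},\quad \gamma=\frac{\rho_2}{2-\rho_1},\quad m(\kappa)=\Big(\kappa+\frac1\kappa\Big)^2 .$$

Thus $\alpha,\gamma\in(0,1)$, and $T=I-\rho_2D$ with $D=\beta(I-P_S)+F$. The fixed points of $T$ depend on the parameters only through $\beta$.

**Definition 2.1** Let $\kappa_0=\sqrt{(2-\rho_1)/\rho_2}$. If $s\ge2/3$, put $\kappa_-=\kappa_+=\kappa_0$. If $s<2/3$, define $\kappa_-,\kappa_+\ge1$ by

$$m(\kappa_-)=4(2+\beta)\Big(1-\frac{s}{2-\rho_1}\Big),\qquad m(\kappa_+)=\min\{m(\kappa_0),\,4(2+\beta)(2-s)\}.$$

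For $s<2/3$ we have $m(\kappa_+)/m(\kappa_-)\le(2-s)^2/(2-2s)\le 8/3$.

We use the following standard facts.

**Lemma 2.2** [12, 13]

(i) $\langle w-P_Sw,v-P_Sw\rangle\le0$ for $v\in S$. The operator $P_S$ is firmly non-expansive, and it is the gradient of the convex function $\Phi=\frac12(\|\cdot\|^2-d_S^2)$.

(ii) If $w^k\rightharpoonup w$ and $(I-P_S)w^k\to a$, then $(I-P_S)w=a$.

(iii) Let $E\ne\emptyset$ contain all weak cluster points of $\{w^k\}$. If $\lim_k\|w^k-z\|$ exists for each $z\in E$, then $\{w^k\}$ converges weakly to a point of $E$.

**Lemma 2.3** *Every fixed point of $T$ minimizes $\beta d_S^2+\sigma\|G\cdot\|^2$ for some $\sigma>0$. If $G(S)$ is closed, in particular if $C$ and $Q$ are bounded, then $\operatorname{Fix}(T)\ne\emptyset$.*

*Proof* The minimizers are the solutions of

$$\beta(w-P_Sw)+\sigma Lw=0.$$

A fixed point solves this equation with $\sigma=\tau(w)$, or with any $\sigma$ if $Gw=0$.

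For $v\in S$, the minimum over $w$ of $\beta\|w-v\|^2+\sigma\|Gw\|^2$ equals $\beta\sigma\langle(\beta I+\sigma GG^*)^{-1}Gv,Gv\rangle$. This is the square of an equivalent Hilbert norm of $Gv$. So a minimizer $w_\sigma$ exists for each $\sigma>0$ when $G(S)$ is closed. Monotonicity of $I-P_S$ gives

$$\sigma\|Gw_\sigma-Gw_{\sigma'}\|\le|\sigma-\sigma'|\,\|Gw_{\sigma'}\|.$$

If some $Gw_\sigma$ vanishes, then $w_\sigma\in\Omega\subseteq\operatorname{Fix}(T)$. Otherwise $\sigma\mapsto\tau(w_\sigma)$ is continuous, with values in $[\|G\|^{-2},\|G^\dagger\|^2]$. Hence $\tau(w_\sigma)=\sigma$ for some $\sigma$, and this $w_\sigma$ is a fixed point. $\square$

Suppose now that $\Omega=\emptyset$ and $\bar w\in\operatorname{Fix}(T)$. Then $G\bar w\ne0$. The iteration is unchanged when $G$ is multiplied by a positive number, and it commutes with a common dilation of $w$ and $S$. We may therefore normalize so that

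$$n:=F(\bar w)=L\bar w,\qquad \|n\|=\|G\bar w\|=1,\qquad \bar w-P_S\bar w=-n/\beta. \tag{2.1}$$

The spectrum of $L|_{H_0}$ then lies in $[\kappa(G)^{-2},\kappa(G)^2]$. For any vector $v$ we write $v_n=\langle v,n\rangle$ and $v_\perp=v-v_nn$. For $w\in H$ put

$$h=w-\bar w,\qquad p=P_Sw-P_S\bar w,\qquad e=h-p,\qquad b=F(w).$$

Then $D(w)=\beta e+b-n$. Applying Lemma 2.2(i) at $\bar w$ and at $w$ gives

$$0\le p_n\le\beta\langle e,p\rangle. \tag{2.2}$$

Let

$$E=\{w: Gw=G\bar w,\ w-P_Sw=\bar w-P_S\bar w\}\subseteq\operatorname{Fix}(T).$$

If $Gw^k\to G\bar w$ and the corresponding vectors $e^k$ tend to $0$, then Lemma 2.2(ii) shows that every weak cluster point of $\{w^k\}$ lies in $E$.

**Lemma 2.4** *Assume (2.1) and $\kappa(G)\le\kappa$. Put $\eta=Lh-h_nn$ and $q=\langle\eta,h\rangle=\|Gh\|^2-h_n^2$. Then $\|\eta\|^2\le\kappa^2q$, and for each $\lambda>0$,*

$$\eta_n^2-(\lambda-1)\|\eta_\perp\|^2\le\Big(\frac{m(\kappa)}{4\lambda}-1\Big)q. \tag{2.3}$$

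*For $\|Gh\|\le1/2$ we have, with a constant depending only on $\kappa$,*

$$b-n=(h_n-\eta_n)n+\eta_\perp+O(\|Gh\|^2). \tag{2.4}$$

*Proof* The vector $r=Gh-h_nG\bar w$ is orthogonal to $G\bar w$, and it satisfies $\|r\|^2=q$ and $G^*r=\eta$. This proves the first bound.

For (2.3) we may assume $q=1$. The compression of $GG^*$ to the span of $G\bar w$ and $r$ has trace $1+\|\eta\|^2$ and determinant $\|\eta_\perp\|^2$. The ratio of its eigenvalues is at most $\kappa^2$, so

$$1+\|\eta\|^2\le\sqrt{m(\kappa)}\,\|\eta_\perp\|.$$

Subtract $\lambda\|\eta_\perp\|^2$ from both sides and maximize the right side over $\|\eta_\perp\|$. This gives (2.3).

Finally, $\tau(\bar w)=1$ and $\nabla\tau(\bar w)=2n-2Ln$. Hence $F'(\bar w)h=Lh-2\eta_nn$. Since $F(w)$ is a smooth function of $Gw\ne0$, Taylor's formula gives (2.4). $\square$

The next lemma is the main tool for global convergence.

**Lemma 2.5** *Let $\Lambda$ be a symmetric positive definite $2\times2$ matrix with eigenvalue ratio at most $\kappa_-^2$. Let $n$ be a unit vector with $\langle\Lambda n,n\rangle=1$. For $b\in\mathbb R^2$ put*

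$$Y=\langle\Lambda b,n\rangle,\qquad X=\frac{Y\|b\|^2}{\langle\Lambda b,b\rangle}\quad(X=0\text{ if }b=0),$$

$$\Psi(\varepsilon,b)=2\rho_1\varepsilon^2+2\rho_2\big(\|b\|^2-Y-\varepsilon-\gamma\|b_\perp\|^2\big)-\big(\rho_1\varepsilon+\rho_2(b_n-1)\big)^2.$$

*If $\varepsilon\le X-1$, then $\Psi(\varepsilon,b)\ge0$, with equality only for $b=n$ and $\varepsilon=0$.*

*Proof* *Step 1.* Let $\mu_-=(\kappa_-^2-1)/(\kappa_-^2+1)$. We claim that

$$\gamma(1+r)^2+\alpha(\mu^2-r^2)\le1-\mu^2\qquad(0\le r\le\mu\le\mu_-). \tag{2.5}$$

It suffices to take $\mu=\mu_-$.

If $s\ge2/3$, then $\mu=(1-\gamma)/(1+\gamma)$. The right side of (2.5) minus the left side equals

$$(\mu-r)\big[2\gamma-(\alpha-\gamma)(\mu+r)\big].$$

The bracket is affine in $\mu+r\in[0,2\mu]$ and positive at $0$. At $2\mu$ it is nonnegative, because $2\gamma\ge\alpha(1-\gamma)$ is equivalent to $s\ge2/3$.

If $s<2/3$, then $\alpha>\gamma$. Maximizing over all real $r$ reduces (2.5) to

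$$(1+\alpha)(1-\mu^2)\ge\frac{\alpha^2}{\alpha-\gamma}.$$

Since $1-\mu^2=4/m(\kappa_-)$, this holds with equality by Definition 2.1.

*Step 2.* Let $\varepsilon=X-1$. Put $\theta=X+Y-2b_n$ and $Z=(1-\alpha)X+\alpha b_n$. Then

$$\Psi=s(2-s)(Z-1)^2+2\rho_2\big[(1-\alpha)(X-b_n)^2+(1-\gamma)\|b_\perp\|^2-\theta\big].$$

Write $\theta=Z\theta-(Z-1)\theta$, complete the square, and use $\rho_2/(2-s)=\gamma/(1-\gamma)$. We obtain

$$\Psi=s(2-s)\Big(Z-1+\frac{\alpha\theta}{2-s}\Big)^2+2\rho_2\Delta,$$

where

$$\Delta=\|b\|^2-XY-\gamma\|b_\perp\|^2-\frac\alpha4(X-Y)^2-\frac{\gamma\theta^2}{4(1-\gamma)}.$$

If $b_\perp=0$, then $X=Y=b_n$ and $\Psi=s(2-s)(b_n-1)^2$, as required. We show that $\Delta>0$ when $b_\perp\ne0$. By homogeneity, let $\|b\|=1$.

Choose coordinates in which $\Lambda$ is a multiple of $\operatorname{diag}(1+\mu,1-\mu)$, with $0\le\mu\le\mu_-$. Let $\phi$ and $\bar\phi$ be the polar angles of $b$ and $n$. Put $c=\cos(\phi-\bar\phi)$ and $u=\cos(\phi+\bar\phi)$, so that $|c|<1$. Then

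$$X=\frac{c+\mu u}{1+\mu\cos2\phi},\qquad Y=\frac{c+\mu u}{1+\mu\cos2\bar\phi}.$$

The product of the two denominators is

$$N=(c+\mu u)^2+(1-\mu^2)(1-c^2)=(u+\mu c)^2+(1-\mu^2)(1-u^2).$$

Their sum is $2(1+\mu cu)$, and the square of their difference is $4\mu^2(1-c^2)(1-u^2)$. Consequently,

$$1-XY=\frac{(1-\mu^2)(1-c^2)}N,\qquad \theta=\frac{2\mu(1-c^2)(u+\mu c)}N,$$

$$(X-Y)^2=\frac{4\mu^2(1-c^2)(1-u^2)(c+\mu u)^2}{N^2}.$$

Both $(c+\mu u)^2$ and $(u+\mu c)^2$ are at most $N$. Hence

$$\frac{N\Delta}{1-c^2}\ge1-\mu^2-\Gamma(c,u),\qquad \Gamma(c,u)=\gamma N+\alpha\mu^2(1-u^2)+\frac{\gamma\mu^2}{1-\gamma}(1-c^2).$$

If $\mu=0$, then $\Gamma=\gamma<1$. Let $\mu>0$, and put $u_0=\gamma\mu/(1-\gamma)$. Taking $r=\mu$ in (2.5) shows that $u_0\le1$. Expanding $N$ gives

$$\Gamma(c,u)=\gamma+\alpha\mu^2+(1-\gamma)u_0^2+\chi u^2-(1-\gamma)(u-u_0c)^2,$$

where $\chi=(1-\gamma)(1-\mu^2)+(1-\alpha)\mu^2>0$. Therefore

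$$\Gamma(c,u)<\Gamma(1,u_1),\qquad u_1=\max\{|u|,u_0\}.$$

By (2.5) with $r=\mu u_1$, we have $\Gamma(1,u_1)\le1-\mu^2$. Thus $\Delta>0$.

*Step 3.* The function $\Psi$ is a strictly convex quadratic in $\varepsilon$, with minimizer

$$\varepsilon^*(b)=\gamma(\rho_1^{-1}+b_n-1).$$

If $X-1\le\varepsilon^*(b)$, the assertion follows from Step 2.

Otherwise, consider the points $\lambda b$ for $0\le\lambda\le1$. The affine function $\lambda X-1-\varepsilon^*(\lambda b)$ is negative at $0$ and positive at $1$. So it vanishes at some $\lambda_0\in(0,1)$. The function

$$\frac{\Psi(\varepsilon^*(\lambda b),\lambda b)}{2\rho_2}=(1-\gamma)\|b\|^2\lambda^2+(\gamma b_n-Y)\lambda-\frac{\gamma}{2\rho_1}$$

is convex and negative at $0$. By Step 2 it is nonnegative at $\lambda_0$. Hence it is positive at $1$, and $\Psi(\varepsilon,b)>0$. $\square$

## 3 Main results

**Theorem 3.1** *Let $\Omega=\emptyset$, $\operatorname{Fix}(T)\ne\emptyset$ and $\kappa(G)\le\kappa_-$. For every initial point, the sequence (1.2) is Fejér monotone with respect to $\operatorname{Fix}(T)$ and converges weakly to a fixed point. The residuals $Gw^k$ and $w^k-P_Sw^k$ converge strongly.*

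*Proof* Take $\bar w\in\operatorname{Fix}(T)$, normalize as in (2.1), and let $\Lambda=(L|_{H_0})^{-1}$. The components of $\bar w$ and $w$ in $H_0$ are, respectively,

$$\Lambda n\qquad\text{and}\qquad \frac{\|b\|^2}{\langle\Lambda b,b\rangle}\Lambda b, \tag{3.1}$$

where the second vector is $0$ if $b=0$.

Compress $\Lambda$ to the span of $n$ and $b$. If these vectors are dependent, use instead the identity matrix on a plane containing them. The hypotheses of Lemma 2.5 then hold, with $X=\langle n,w\rangle=h_n+1$ and $Y=\langle b,\bar w\rangle$. In particular, $\langle b,h\rangle=\|b\|^2-Y$.

By (2.2), we have $e_n\le h_n=X-1$ and

$$\rho_1\langle e,h\rangle\ge\rho_1\|e\|^2+\rho_2(h_n-e_n).$$

Substituting this and completing the square in $e_\perp$, we get

$$\begin{aligned}\|w-\bar w\|^2-\|Tw-\bar w\|^2&=2\rho_1\langle e,h\rangle+2\rho_2\langle b-n,h\rangle-\|\rho_1e+\rho_2(b-n)\|^2\\&\ge\rho_1(2-\rho_1)\|e_\perp-\gamma b_\perp\|^2+\Psi(e_n,b).\end{aligned} \tag{3.2}$$

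By Lemma 2.5, the sequence $\{w^k\}$ is Fejér monotone with respect to $\operatorname{Fix}(T)$. It is therefore bounded, and both terms on the right of (3.2) tend to zero along it.

Identify each of the planes above isometrically with $\mathbb R^2$, so that $n=(1,0)$. The compressed matrices, the vectors $b^k$ and the numbers $e_n^k$ then range over a compact set. On this set $X$ and $\Psi$ are continuous. The equality case of Lemma 2.5 gives $b^k\to n$ and $e_n^k\to0$. The first term of (3.2) then gives $e^k\to0$, and (3.1) gives $Gw^k\to G\bar w$.

Thus all weak cluster points lie in $E\subseteq\operatorname{Fix}(T)$, and Lemma 2.2(iii) completes the proof. $\square$

We now show that convergence fails above $\kappa_+$. In part (ii), the parameters of (1.2) may vary with $k$.

**Theorem 3.2**

(i) *Let $\rho_1,\rho_2\in(0,1)$ and $\kappa>\kappa_+$. There is an inconsistent SEP with $H_1=H_2=\mathbb R$, affine sets $C,Q$ and $\kappa(G)=\kappa$ such that $T$ has exactly one fixed point, every orbit is bounded, and (1.2) fails to converge for almost every initial point. If $\kappa>\kappa_0$, both sets can be taken to be single points.*

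(ii) *Let $\beta>0$, $\kappa\ge1$ and $m(\kappa)>8(2+\beta)$. There is one inconsistent SEP with $H_1=H_2=\mathbb R$, affine sets and $\kappa(G)=\kappa$ with the following property. For all sequences $\rho_1^k,\rho_2^k\in(0,1)$ with $\rho_1^k=\beta\rho_2^k$ and $\sum_k\rho_2^k=\infty$, the iterates fail to converge for almost every initial point.*

*Proof* In both constructions, $H_3=\mathbb R^2$, $C=\{1+1/\beta\}$ and $G$ is invertible. Hence $\Omega=\emptyset$. Since $D$ is continuous and the steps are not summable, a convergent sequence of iterates must tend to a zero of $D$.

*First construction.* Let $\kappa>\kappa_0$. Take

$$Q=\{0\},\qquad Ax=(x,0),\qquad By=(0,-\kappa y).$$

The only zero of $D$ is $\bar w=(1,0)$, and

$$y^{k+1}=\big(1-\rho_1-\rho_2\kappa^2\tau(w^k)\big)y^k.$$

The factor is less than $-1$ near $\bar w$. So $w^k\to\bar w$ forces $y^k=0$ for some $k$.

As long as $y^0,\dots,y^{k-1}$ are nonzero, $y^k$ is given by a rational function of $w^0$. This function is not identically zero, as initial points close to $\bar w$ with $y^0\neq0$ show. Hence the initial points with a convergent orbit form a null set.

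*Second construction.* This covers (ii), with $\lambda=2$, and the remaining case of (i), with $\lambda=2-s$. In both cases $\lambda>1$ and $m(\kappa)>4\lambda(2+\beta)$. Define

$$\delta=\frac{2+\beta}{\lambda},\qquad v^2=\sqrt{m(\kappa)\delta}-1-\delta.$$

Then

$$2\nu:=v^2-1-\beta-(\lambda-1)\delta>0.$$

Take

$$Q=\mathbb R,\qquad Ax=(x,vx),\qquad By=(0,-\sqrt\delta\,y). \tag{3.3}$$

The matrix $L$ has trace $1+v^2+\delta$ and determinant $\delta$, so $\kappa(G)=\kappa$.

The second coordinate of $D(w)=0$ gives $vx+\sqrt\delta y=0$. Then $F(w)=(x,0)$, and the first coordinate gives $x=1$. So the only zero of $D$ is $\bar w=(1,-v/\sqrt\delta)$. It satisfies (2.1) with $n=(1,0)$, and (2.4) yields

$$J:=D'(\bar w)=\begin{pmatrix}1+\beta-v^2&-v\sqrt\delta\\ v\sqrt\delta&\delta\end{pmatrix}. \tag{3.4}$$

Let $T_k=I-\rho_2^kD$, with constant $\rho_2^k$ in case (i). Then

$$\det T_k'(\bar w)=1+\rho_2^k\big[v^2-1-\beta-(1-\rho_1^k-\rho_2^k)\delta\big]\ge1+2\nu\rho_2^k.$$

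In particular, the matrices $T_k'(\bar w)$ have uniformly bounded inverses. Hence there is a disc $U$ centered at $\bar w$ on which every $T_k$ is injective and satisfies $\det T_k'\ge1+\nu\rho_2^k$.

Let $W_j$ be the set of values of $w^j$ for which $w^k\in U$ for all $k\ge j$. A change of variables gives

$$|W_j|\prod_{k=j}^{l}(1+\nu\rho_2^k)\le|U|\qquad(l\ge j).$$

Thus $|W_j|=0$. Each $T_k$ is rational away from the origin, with a Jacobian that is not identically zero. So preimages of null sets under $T_k$ are null. Every convergent orbit has $w^j\in W_j$ for some $j$, and therefore starts in a null set.

*Boundedness in (i).* In both constructions $Tw=T_0w+(s,0)$, where $T_0$ is the operator (1.2) for the subspace parallel to $S$. The inequality $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$ gives

$$\|T_0w\|^2\le\|w\|^2-2\rho_2(1-\rho_2)\|F(w)\|^2.$$

Since $\|F(w)\|\ge\|w\|/\kappa$, we have $\|T_0w\|\le\vartheta\|w\|$ for some $\vartheta<1$. Hence every orbit is bounded. $\square$

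Combining these theorems with Lemma 2.3 and with [6, Corollary 3.2] for the consistent case, we obtain an exact criterion.

**Corollary 3.3** *Let $\rho_1+\rho_2\ge2/3$ and $\kappa\ge1$. The following are equivalent:*

(i) $\rho_1+\rho_2\kappa^2\le2$;

(ii) *the sequence (1.2) converges weakly from every initial point for every SEP, consistent or not, with $\kappa(G)\le\kappa$ and $G(S)$ closed;*

(iii) *the same holds for every SEP with $\kappa(G)\le\kappa$ and bounded sets $C,Q$.*

For $s<2/3$, the next theorem shows that the counterexamples are optimal for local convergence. We call a fixed point *locally attracting* if (1.2) converges weakly to some fixed point from every initial point in a neighborhood of it. The Lyapunov function in part (ii) is of the Lur'e–Postnikov type used in control theory [14]: a quadratic form plus a primitive of the nonlinearity.

**Theorem 3.4** *Let $\Omega=\emptyset$.*

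(i) *If $H$ is finite-dimensional, $C$ and $Q$ are affine, and $\kappa(G)<\kappa_+$, then every fixed point is locally attracting.*

(ii) *Let $\beta>0$, $\kappa\ge1$ and $m(\kappa)<8(2+\beta)$. There is $\rho^*=\rho^*(\beta,\kappa)>0$ with the following property. If $\rho_1=\beta\rho_2$, $\rho_2\le\rho^*$ and $\kappa(G)\le\kappa$, then every fixed point is locally attracting, for arbitrary closed convex sets $C,Q$ in Hilbert spaces.*

*Proof* Normalize as in (2.1), and use the notation of Lemma 2.4.

(i) By Theorem 3.1, we may assume $s<2/3$. Let $S_0$ be the subspace parallel to $S$, and let $K=S_0\cap\ker G$. The operator $T$ commutes with translations by $K$, and $Tw-w\in K^\perp$. So it suffices to prove that $T'(\bar w)$ has spectral radius less than $1$ on $K^\perp$.

Suppose that $T'(\bar w)h=\zeta h$, where $|\zeta|\ge1$ and $h\ne0$ lies in the complexification of $K^\perp$. The quadratic inequalities of Lemma 2.4 extend to complex vectors. Since $n\perp S_0$, we can write $h_\perp=h_0+h_1$ with $h_0\in S_0$ and $h_1\perp S_0$. Put $d_0=0$ and $d_1=\rho_1$. By (2.4),

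$$\rho_2\eta_n=(\zeta-1+s)h_n,\qquad \rho_2\eta_\perp=\sum_{j=0}^1(1-d_j-\zeta)h_j,$$

and hence

$$\rho_2q=(\zeta-1+s)|h_n|^2+\sum_{j=0}^1(1-d_j-\zeta)\|h_j\|^2. \tag{3.5}$$

If $q=0$, then $\eta=0$, so $h_n=0$, $h_1=0$ and $Gh=0$. This puts $h$ in $K$, which is impossible. Thus $q>0$, and (2.3) with $\lambda=2-s$ gives

$$\rho_2^2\big(|\eta_n|^2-(1-s)\|\eta_\perp\|^2\big)<s\rho_2q. \tag{3.6}$$

There are three cases.

If $\zeta\le-1$, then (3.5) gives

$$\rho_2q\le\frac{\rho_2^2\|\eta_\perp\|^2}{2-\rho_1}\le\frac{\rho_2^2\kappa(G)^2q}{2-\rho_1}<\rho_2q,$$

a contradiction.

If $\zeta\ge1$, then $0\le\zeta-1+d_j\le\zeta-1+s$. Hence

$$\rho_2^2\big(|\eta_n|^2-\|\eta_\perp\|^2\big)\ge(\zeta-1+s)\rho_2q\ge s\rho_2q,$$

contrary to (3.6).

If $\zeta$ is not real, the imaginary part of (3.5) gives $|h_n|^2=\|h_0\|^2+\|h_1\|^2$. Therefore $\rho_2q=\sum_j(s-d_j)\|h_j\|^2$. For $0\le d\le s$, the expression

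$$|\zeta-1+s|^2-(1-s)|\zeta-1+d|^2$$

equals $s|\zeta|^2-2(1-s)d\operatorname{Re}\zeta$ plus a constant. Its minimum over $|\zeta|\ge1$ is attained at $\zeta=1$, and equals

$$s^2-(1-s)d^2\ge s(s-d).$$

Take $d=d_j$, multiply by $\|h_j\|^2$ and sum over $j$. This again contradicts (3.6), and (i) is proved.

(ii) All implied constants depend only on $\beta$ and $\kappa$. Put

$$\omega=2+\beta-\frac{m(\kappa)}8>0,\qquad \epsilon=\frac{\omega}{4\kappa^2},\qquad M=\langle e,h\rangle+\|Gh\|^2,$$

and define

$$V(w)=\beta\big[\Phi(w)-\Phi(\bar w)-\langle P_S\bar w,h\rangle\big]+\tfrac12\|h_\perp\|^2+\tfrac12q+\tfrac\epsilon2\|h\|^2.$$

Then $\frac\epsilon2\|h\|^2\le V(w)=O(\|h\|^2)$. The gradient of $V$ is Lipschitz continuous and equals $\xi+\eta+\epsilon h$, where $\xi=\beta p+h_\perp$.

Let $\|h\|$ be small. From (2.2) and (2.4) we obtain $0\le p_n\le\beta M$, $\|D(w)\|^2=O(M)$, and

$$D(w)=(1+\beta)h-\xi+\eta-2\eta_nn+O(M).$$

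It follows that

$$\langle\xi+\eta,D(w)\rangle=\langle\xi,(1+\beta)h-\xi\rangle+\big[(1+\beta)q+\|\eta_\perp\|^2-\eta_n^2\big]-2\beta p_n\eta_n+O(\|h\|M).$$

The first term is nonnegative, because $h\mapsto\xi/(1+\beta)$ is a convex combination of firmly non-expansive maps vanishing at $0$. The bracket is at least $\omega q$, by (2.3) with $\lambda=2$. The third term is $O(\|h\|M)$. Moreover,

$$\begin{aligned}\langle h,D(w)\rangle&=\beta\langle e,h\rangle+h_n^2+q-2\eta_nh_n+O(\|h\|M)\\&\ge\beta\langle e,h\rangle+\tfrac12h_n^2-2\kappa^2q-O(\|h\|M).\end{aligned}$$

Since $\|Gh\|^2=q+h_n^2$, there are $c_0,r_0>0$ such that

$$\langle\nabla V(w),D(w)\rangle\ge2c_0M\qquad(\|h\|\le r_0).$$

For sufficiently small $\rho_2$, the Lipschitz continuity of $\nabla V$ now gives

$$V(Tw)\le V(w)-c_0\rho_2M\qquad(\|h\|\le r_0).$$

Suppose that $V(w^0)\le\epsilon r_0^2/2$. By induction, $\|w^k-\bar w\|\le r_0$ for all $k$, and the values $M_k$ of $M$ along the orbit are summable. Thus $Gw^k\to G\bar w$ and $e^k\to0$, so all weak cluster points lie in $E$.

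For $z\in E$, monotonicity gives $\langle e^k,w^k-z\rangle\ge0$. Since $b^k-n\in H_0$ and $z-\bar w\in\ker G$, we also have

$$\langle b^k-n,w^k-z\rangle=\langle b^k-n,w^k-\bar w\rangle=O(M_k).$$

Hence $\|w^{k+1}-z\|^2\le\|w^k-z\|^2+O(M_k)$, and $\lim_k\|w^k-z\|$ exists. Lemma 2.2(iii) completes the proof. $\square$

**Remark 3.5** Fejér monotonicity cannot prove Theorem 3.4(ii). In (3.3), take $\delta=1+v^2$, so that $m(\kappa(G))=4(1+v^2)$. Once this exceeds $4(2+\beta)$, the upper left entry of $I-\rho_2J$ exceeds $1$ for every $\rho_2>0$. The distance to $\bar w$ then increases at some points arbitrarily close to $\bar w$.

**Remark 3.6** For the multiple-sets algorithm [6, (3.3)] with $t=2$, no bound on $\kappa(G)$ suffices. Let $H_1=\mathbb R^2$, $H_2=Q_1=Q_2=\mathbb R$, $Ax=(x,0)$ and $By=(0,y)$. Then $\kappa(G)=1$.

Let $C_1,C_2$ be distinct lines through a point $a$, with unit normals $n_1,n_2$ and given weights $\alpha_1,\alpha_2>0$. Put $R=\sum_i\alpha_in_in_i^{\mathsf T}$. The vectors $u^k=x^k-a$ satisfy

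$$u^{k+1}=u^k-\rho_2(u^k+a)-\rho_1\frac{\langle Ru^k,u^k\rangle}{\|Ru^k\|^2}Ru^k.$$

For nearly parallel lines, the eigenvalue ratio of $R$ exceeds $(2-\rho_2)/\rho_1$. Choose $-a$ to be an eigenvector of length $1+\rho_1/\rho_2$ for the smaller eigenvalue. We recover the first construction in Theorem 3.2, with $\rho_1$ and $\rho_2$ exchanged. So convergence fails for almost every initial point.

## 4 Numerical examples

Table 1 evaluates Definition 2.1 for equal parameters. The value $0.1$ is the one used in the experiments of [6].

**Table 1** Thresholds for $\rho_1=\rho_2=\rho$

| $\rho$ | $\kappa_-$ | $\kappa_+$ |
|---|---|---|
| $1/2$ | $\sqrt3\approx1.73$ | $\sqrt3\approx1.73$ |
| $1/3$ | $\sqrt5\approx2.24$ | $\sqrt5\approx2.24$ |
| $0.1$ | $2.94$ | $4.36$ |
| $0.01$ | $3.13$ | $4.66$ |
| $\rho\to0$ | $\sqrt2+\sqrt3\approx3.15$ | $\sqrt5+\sqrt6\approx4.69$ |

For $\rho=1/2$ and $\kappa=2$, the first construction has $C=\{2\}$ and $Q=\{0\}$. The iteration exchanges the two points $(8/7,\pm\sqrt2/7)$.

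For an instance that defeats all equal parameters, take

$$C=\{2\},\qquad Q=\mathbb R,\qquad Ax=(x,2x),\qquad By=(0,-y).$$

This is (3.3) with $v=2$ and $\beta=\delta=1$, and $\kappa(G)=3+2\sqrt2$. The unique fixed point is $(1,-2)$. The derivative of $T$ there has eigenvalues $1+\rho(1\pm i\sqrt7)/2$, so the fixed point repels for every $\rho\in(0,1)$. Since $v^2>1+\beta+\delta$, the proof of Theorem 3.2(ii) applies. Diminishing, non-summable steps therefore fail on this problem as well.

## 5 Conclusions

For constant parameters and problems with $G(S)$ closed, the consistency hypothesis in the SEP theorem of [6] can be removed when $\kappa(G)\le\kappa_-$. It cannot be removed above $\kappa_+$. For $\rho_1+\rho_2\ge2/3$, this gives the exact criterion $\rho_1+\rho_2\kappa^2\le2$. As the steps tend to zero with a fixed ratio, the threshold stays finite, and its local value is given by $(\kappa+1/\kappa)^2=8(2+\rho_1/\rho_2)$. For $\rho_1+\rho_2<2/3$, we have not determined whether global convergence holds throughout the range $\kappa_-<\kappa(G)\le\kappa_+$.
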